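# A Square-Root Law for Generative Recursive G-Computation with Smooth Backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative recursive g-computation (Garriga et al., 2026) fits a generative model at each of $\tau$ treatment steps to samples from the model of the next step. The guarantee for OrthoGen, the doubly robust learner built on this recursion, takes the error of these fits as given. We determine that error when the family of outcome laws (the *backbone*) is only approximately correct.

We study the population recursion with unrestricted dependence on the history. The backbone is smooth, compact, finite-dimensional and regularly parameterized, with densities bounded above and below. All true continuation densities are bounded and lie within a small $L^2$ distance $\varepsilon$ of the backbone, away from its boundary. We prove three results. (1) Likelihood training has error $O(\min\{\sqrt\tau\,\varepsilon,\sqrt\varepsilon\})$, so the error saturates in the horizon without convexity or mixing. (2) On finite outcome spaces, this rate is sharp for every such backbone that has nonzero statistical curvature at a point interior to its convex hull. (3) For one explicit backbone, the lower bound holds for *every* deterministic training rule that is applied history by history. In the setting of (2) and at long horizons, a propensity error $\kappa$ can give OrthoGen a bias of order $\kappa\sqrt\varepsilon$, rather than $\kappa\varepsilon$.

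## 1 Introduction

Choosing a treatment sequence often requires the whole distribution of a patient's future outcome, called the conditional distributional potential outcome (CDPO). Garriga et al. (2026) learn it by a backward recursion. They fit a generator to the observed outcomes at the last treatment step, and they train each earlier generator on samples from its successor. Their learner OrthoGen then corrects the result with propensity scores. Its error is controlled by products of propensity errors and errors of the fitted *continuation densities*.

A central difficulty is that the generators are never exactly right. In their implementation, a network maps the history to the parameters of a fixed family of outcome laws. Each step averages members of this family and forces the average back into it. Here, ***we ask how accurate the recursion is when the family approximates every true continuation density to accuracy $\varepsilon$***.

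Existing theory leaves three questions open. **(1)** *Horizon.* Projections onto a nonconvex family can expand errors. Can many steps turn a small $\varepsilon$ into a large error? **(2)** *Backbone.* For which families is the error of order $\varepsilon$? **(3)** *Objective.* Could a different training loss do better?

Our answers all involve one quantity,

$$
r_\tau(\varepsilon)=\min\{\sqrt\tau\,\varepsilon,\ \sqrt\varepsilon\}.
$$

① For regular backbones (Assumption 1), the population likelihood recursion has error at most $Cr_\tau(\varepsilon)$. The constant depends on neither the horizon, the overlap, nor the covariate process (→ Theorem 1).

② The bound is sharp. On finite outcome spaces, it is attained whenever the backbone is curved at a point inside its convex hull (→ Theorem 2). On one such backbone, no history-wise training rule does better, even if it is discontinuous and tuned to $\varepsilon$, $\tau$ and the step (→ Theorem 3).

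In summary, the continuation error in the OrthoGen bound can be replaced by $r_\tau(\varepsilon)$, and in general by nothing of smaller order (→ Corollary 1).

## 2 Related work

**(1) Orthogonal generative learners.** Luedtke and Fukumizu (2025) prove product bounds for static treatments, and Garriga et al. (2026) do so for treatment sequences. Jin and Syrgkanis (2025) show that product rates are optimal for many linear functionals when nuisance errors are prescribed. ⇒ *These results take the nuisance error as an input. We determine the error that the recursion produces.*

**(2) Fitted recursions.** Closest to our work is Wu et al. (2023), who study essentially the same likelihood recursion in reinforcement learning. Hong et al. (2025) treat other divergences. Wu et al. bound the final error by a sum of stagewise errors, which they control through Bellman completeness. Here, completeness would require mixtures of backbone members to stay near the backbone, and small $\varepsilon$ does not imply this. Bounds without completeness are known for conditional means (Tsitsiklis and Van Roy, 1997; van der Laan and Kallus, 2026), with factors that grow with the effective horizon. Boyen and Koller (1998) obtain time-uniform bounds for a projected forward filter by assuming mixing. ⇒ *Our bound is uniform in the horizon and needs neither completeness nor mixing.*

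**(3) Iterated averages on manifolds.** The recursion is a statistical analogue of iterated barycenters (Picard, 1994). Their stability is classically proved for small target sets or under nonpositive curvature (Kendall, 1990; Sturm, 2002). We borrow from Kendall the idea of a two-point function that is nearly a submartingale. Our use of the likelihood equations follows the four-point property of Csiszár and Tusnády (1984), and our notion of curvature is that of Efron (1975). ⇒ *We compare the recursion with a linear martingale near the manifold, which removes the restrictions on size and curvature.*

**Research gap.** To our knowledge, neither the rate $r_\tau(\varepsilon)$ nor a lower bound over all history-wise training rules was previously known.

## 3 Problem setting

**Notation.** Densities and integrals refer to a probability measure $\mu$ on the outcome space $\mathcal Y$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. For a history-dependent $f$, we write $\|f\|_{4,2}=(\mathbb E\|f\|^4)^{1/4}$. Let $\mathbb A=\{f\in L^2(\mu):\int f=1\}$. Positive constants $c,C,\varepsilon_0,\tau_0$ depend only on the objects in Assumptions 1 and 2.

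**Setup.** We place the prediction origin at time $0$ and fix treatments $a_0,\dots,a_{\tau-1}$. Let $H_\delta$ be the history before treatment $A_\delta$. Write $\pi_\delta=P(A_\delta=a_\delta\mid H_\delta)$ and $\mathbb E_\delta=\mathbb E[\,\cdot\mid H_\delta,A_\delta=a_\delta]$.

**Estimand.** Let $\xi_{\tau-1}$ be the density of the final outcome given $H_{\tau-1}$ and $A_{\tau-1}=a_{\tau-1}$. The earlier continuation densities are $\xi_\delta=\mathbb E_\delta\xi_{\delta+1}$. We assume consistency, positivity and sequential exchangeability, so that $\xi_0$ is the CDPO (Garriga et al., 2026, Proposition 1).

**Assumption 1 (Regular backbone).** The backbone is $\mathcal Q=\{q_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact smooth manifold, possibly disconnected or with boundary. The map $\theta\mapsto q_\theta\in L^\infty(\mu)$ is smooth and injective, its differential is injective, and $1/B\le q_\theta\le B$. We fix a compact set $\Theta_0$ in the interior of $\Theta$ and call its image $\mathcal Q_0$.

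A data-generating process is **$\varepsilon$-close** if, almost surely, $\xi_\delta\le B$ and $\operatorname{dist}(\xi_\delta,\mathcal Q_0)\le\varepsilon$ for every $\delta$. When $\mathcal Y$ is finite, we take $\mu$ uniform and $B\ge|\mathcal Y|$, so the first condition is automatic.

**The recursion.** Let $\Pi f$ maximize $\int f\log q$ over $q\in\mathcal Q$. With unlimited data and an unrestricted map from histories to parameters, the likelihood version of Algorithm 1 of Garriga et al. is

$$
\widehat\xi_{\tau-1}=\Pi\xi_{\tau-1},\qquad \widehat\xi_\delta=\Pi\big(\mathbb E_\delta\widehat\xi_{\delta+1}\big).\tag{1}
$$

> **Worst-case recursion error.** We study
> $$\mathcal E_\tau(\varepsilon)=\sup\ \max_{0\le\delta<\tau}\|\widehat\xi_\delta-\xi_\delta\|_{4,2},$$
> where the supremum is over all $\varepsilon$-close processes with horizon $\tau$.

**Outline.** Section 4 gives the upper bound, Section 5 the lower bounds, and Section 6 the consequences for OrthoGen.

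## 4 The error of the recursion saturates

Our upper bound also allows an estimation or optimization error $\zeta$ at each step.

**Theorem 1 (Upper bound).** *Let Assumption 1 hold, and let the process be $\varepsilon$-close with $0<\varepsilon\le\varepsilon_0$. Suppose that each $\widehat\xi_\delta\in\mathcal Q$ is almost surely within $\zeta$ of its right-hand side in Eq. 1, where $\tau\zeta\le\varepsilon_0$. Then, almost surely and for every $\delta$,*

$$
\|\widehat\xi_\delta-\xi_\delta\|\le C\big(r_\tau(\varepsilon)+\tau\zeta\big).
$$

*In particular, $\mathcal E_\tau(\varepsilon)\le Cr_\tau(\varepsilon)$ for every $\tau$.*

*Proof.* See Appendix B.

A step-by-step estimate allows the squared error $u$ to increase by $C(\varepsilon+u)^2$. Iterating it gives nothing beyond about $1/\varepsilon$ steps. We therefore add a cubic correction to the Kullback–Leibler divergence, which cancels the effect of curvature. What remains is charged to the total variance of the true continuation densities, and this is bounded for every horizon.

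For exponential families, classical moment matching gives a better rate.

**Proposition 1 (Flat backbones).** *Let Assumption 1 hold with $q_\theta\propto h\exp\langle\theta,\phi\rangle$ and $\Theta\subset\mathbb R^d$ of dimension $d$. For $\varepsilon$-close processes with $\varepsilon\le\varepsilon_0$, Eq. 1 gives $\widehat\xi_\delta=\Pi\xi_\delta$. Hence $\mathcal E_\tau(\varepsilon)\le C\varepsilon$.*

*Proof.* See Appendix D.

## 5 Lower bounds

### 5.1 Likelihood training on curved backbones

**Assumption 2 (Curvature inside the hull).** The space $\mathcal Y$ is finite, and some $\theta_*$ in the interior of $\Theta_0$ satisfies:

1. The density $q_{\theta_*}$ is interior to $\operatorname{conv}\mathcal Q_0$, relative to $\mathbb A$.
2. For some direction $u$, the function $\partial_u^2\log q_\theta$ at $\theta_*$ is not a linear combination of $1$ and the scores.

The second condition says that the statistical curvature is nonzero. If it fails throughout a connected open set, the span of $1$ and the scores is constant there, so that part of the backbone is an exponential family.

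**Theorem 2 (Sharpness).** *Under Assumptions 1 and 2, $\mathcal E_\tau(\varepsilon)\ge c\,r_\tau(\varepsilon)$ for all $\tau\ge1$ and $\varepsilon\le\varepsilon_0$. This error occurs at $\delta=0$, in a process with finitely many histories and randomized treatments.*

*Proof.* See Appendix C.2.

**Example (Ordinal logistic backbone).** Take four categories with $P(Y\le k)=\operatorname{sigmoid}((k-\alpha)/\beta)$ for $k=1,2,3$. Let $\Theta_0\subset\Theta$ be large discs in $(\alpha,\log\beta)$. Two cumulative logits recover the parameters smoothly, so Assumption 1 holds.

At $\beta=1$, put $\ell_k=\log(1+e^{k-\alpha})$. Up to constants, the log-ratios of successive probabilities are $-\ell_2$, $\ell_1-\ell_3$ and $\alpha+\ell_2$. These functions of $\alpha$ are affinely independent, so the family is curved somewhere. Every point mass is a limit of members, so that point is interior to the hull once $\Theta_0$ is large enough. Thus $\mathcal E_\tau(\varepsilon)\asymp r_\tau(\varepsilon)$.

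**Intuition.** The error has a part $W$ along the backbone and a part of size $\varepsilon$ across it. A covariate that moves the truth by $\pm\Delta$ tilts these directions, and so adds about $\varepsilon\Delta$ to $W$. Rare branches of probability about $\varepsilon+\Delta^2$ then restore the transverse part, and dilute $W$ by the same proportion. For $\Delta\ge\sqrt\varepsilon$, the error reaches $\varepsilon/\Delta$ after $\Delta^{-2}$ steps.

### 5.2 Arbitrary training rules

A **history-wise rule** is any sequence of maps $\Pi_1,\dots,\Pi_\tau$ from densities to $\mathcal Q$. It replaces $\Pi$ by $\Pi_j$ in the $j$th fit of Eq. 1. The maps need not be continuous, and they may depend on $\varepsilon$ and $\tau$. Minimizing any expected loss of the pseudo-outcome and the predicted parameter, with a fixed way of breaking ties, gives such a rule.

**Theorem 3 (No rule avoids the square root).** *Let $|\mathcal Y|=3$ and*

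$$
\mathcal Q=\mathcal Q_0=\big\{f\in\mathbb A:\|f-1\|\in\{1/12,\,1/4\}\big\}.
$$

*This backbone satisfies Assumption 1. For all $\tau\ge1$ and $\varepsilon\le\varepsilon_0$, every history-wise rule has $\mathcal E_\tau(\varepsilon)\ge c\,r_\tau(\varepsilon)$, where $c$ and $\varepsilon_0$ are absolute constants.*

*Proof.* See Appendix C.3.

By Theorem 1, likelihood training is therefore optimal on this backbone, up to a constant. The proof constructs pairs of processes that hand the rule exactly the same pseudo-outcome law while their true continuation densities drift apart.

## 6 Consequences for OrthoGen

Let the target class consist of all maps $g$ from $H_0$ to $\mathcal Q$. The oracle objective $\mathcal L(g)=\mathbb E\int\xi_0\log g$ is maximized by $g^\star=\Pi\xi_0$. For estimated propensities bounded away from zero, Lemma 3 of Garriga et al. (2026) shows that the population OrthoGen objective equals

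$$
\mathcal L(g)+\sum_{\delta=0}^{\tau-1}\mathbb E\left[\Big(\prod_{k<\delta}\frac{\mathbf 1\{A_k=a_k\}}{\widehat\pi_k}\Big)\frac{\widehat\pi_\delta-\pi_\delta}{\widehat\pi_\delta}\int(\widehat\xi_\delta-\xi_\delta)\log g\right].\tag{2}
$$

Let $\widehat g$ maximize Eq. 2, with the continuation densities fitted by Eq. 1. The target-model learning error in their Theorem 2 is then zero.

**Corollary 1 (Bias of OrthoGen).** *Let $\varepsilon\le\varepsilon_0$.*

*(a) In the setting of Proposition 1, $\widehat g=g^\star$ for all such estimated propensities.*

*(b) Under Assumptions 1 and 2, let $\tau\ge\tau_0$ and $0<\kappa\le1/2$. There is an $\varepsilon$-close process, together with estimates satisfying $|\widehat\pi_0-\pi_0|\le\kappa$ and $\widehat\pi_\delta=\pi_\delta$ for $\delta\ge1$, such that*

$$
\|\widehat g-g^\star\|\ge c\,\kappa\,r_\tau(\varepsilon).
$$

*Proof.* See Appendix D.

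**Remark (Rates).** Fix a backbone as in (b), and let $\kappa=n^{-1/4}$. A worst-case bias of order $n^{-1/2}$ then requires $\varepsilon\lesssim\max\{n^{-1/4}\tau^{-1/2},\,n^{-1/2}\}$. At long horizons, the backbone must be accurate to $n^{-1/2}$, although the product bound asks only for fits accurate to $n^{-1/4}$.

**Limitations.** The constants depend on the backbone, and closeness is required uniformly over histories. Assumption 1 excludes non-identifiable networks and splines that are not smooth in their knots. Theorem 3 does not cover rules that share information across histories or pass on laws outside the backbone. The lower bounds describe worst-case scaling and make no prediction about the short-horizon experiments of Garriga et al.

**Conclusion.** For regular backbones, approximation error does not grow without limit in the population recursion. It can grow as $\sqrt\tau$ until it reaches its own square root, and a change of training objective cannot in general prevent this.

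## Appendix A. Geometry of the likelihood projection

For $q\in\mathcal Q$, let $T_q$ be the span of the derivatives $\partial_iq_\theta$ at $q$, and let

$$
N_q=\Big\{b:\int b=0,\ \int bw/q=0\text{ for all }w\in T_q\Big\}.
$$

On functions with integral zero, $P_q$ denotes the projection onto $T_q$ along $N_q$. It depends smoothly on $q$. For densities $x\le B$ and $1/B\le z\le B$, comparison with the Hellinger and $\chi^2$ divergences gives

$$
\|x-z\|^2/(4B)\le\mathrm{KL}(x\|z)\le B\|x-z\|^2.\tag{3}
$$

**Lemma 1.** *Under Assumption 1, there is $r>0$ such that the following hold, with $U=\{f\in\mathbb A:\operatorname{dist}(f,\mathcal Q_0)<r\}$.*

*(a) For $p,q\in\mathcal Q$, we have $\|p-q\|_\infty\le C\|p-q\|$ and $\|(I-P_q)(p-q)\|\le C\|p-q\|^2$.*

*(b) For $f\in\mathbb A$ and $q\in\mathcal Q$, we have $\|\Pi f-q\|\le C\|f-q\|$. In particular, $\Pi q=q$.*

*(c) On $U$, the maximizer is unique and has an interior parameter. It is smooth in $f$, with bounded derivatives up to order four, and $f-\Pi f\in N_{\Pi f}$.*

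*(d) If $q\in\mathcal Q_0$, $b\in N_q$ and $\|b\|<r$, then $\Pi(q+b)=q$.*

*Proof.* An injective immersion of a compact manifold is bi-Lipschitz onto its image. Part (a) then follows from Taylor's theorem. For (b), any maximizer $p$ satisfies

$$
\frac{\|p-q\|^2}{4B}\le\int q\log\frac qp\le\int(q-f)\log\frac qp\le B\|f-q\|\,\|p-q\|.
$$

Now fix $q\in\mathcal Q_0$. For $f=q$, the Hessian of $\theta\mapsto\int f\log q_\theta$ at the parameter of $q$ is minus the Fisher information. For all $f$ near $q$, the objective is therefore strictly concave on a fixed coordinate ball. By (b), this ball contains every maximizer. So the maximizer is the unique solution in the ball of the likelihood equations, which read $f-q_\theta\in N_{q_\theta}$. The implicit function theorem and a finite cover of $\mathcal Q_0$ give (c) and (d). ∎

## Appendix B. Proof of Theorem 1

**Step 1: A corrected divergence.** Choose a smooth $\chi:\mathbb A\to[0,1]$ with bounded derivatives that equals $1$ within distance $r/8$ of $\mathcal Q_0$ and vanishes beyond distance $r/2$. One can take $\chi=1-\prod_i(1-\chi_i)$, with radial bump functions $\chi_i$ centered on a finite $r/8$-net of $\mathcal Q_0$.

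For $p,q\in\mathcal Q$, put $G_0(p,q)=(I-P_q)(p-q)/q$. For $x\in\mathbb A$ and $\int e=0$, define

$$
G(x,e)=\chi(x)\chi(x+e)\,G_0\big(\Pi x,\Pi(x+e)\big),\qquad J(x,e)=\int e\,G(x,e).
$$

The map $G$ has bounded derivatives up to order four. By Lemma 1(a), $G(x,0)=0$ and $\partial_eG(x,0)=0$ for every $x$. Taylor's theorem in $e$ gives $\|\partial_x^i\partial_e^kG\|\le C\|e\|^{2-k}$ for $i+k\le2$, and hence

$$
\|\partial_x^i\partial_e^kJ(x,e)\|\le C\|e\|^{3-k}\qquad(i+k\le2).\tag{4}
$$

Our potential is $\Phi(x,z)=\mathrm{KL}(x\|z)+J(x,z-x)$. By Eqs. 3 and 4, it is comparable to $\|z-x\|^2$ when this distance is small.

Fix $\delta<\tau-1$. Suppose that $\|\widehat\xi_{\delta+1}-\xi_{\delta+1}\|\le\rho$ almost surely, where $\rho\ge\max\{\varepsilon,\zeta\}$ is below a small constant. Write

$$
x=\xi_\delta,\quad x'=\xi_{\delta+1},\quad z'=\widehat\xi_{\delta+1},\quad \bar z=\mathbb E_\delta z',\quad z=\Pi\bar z,\quad p=\Pi x,\quad b=\bar z-z.
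$$

By Lemma 1, $b\in N_z$ and $\|x-p\|\le C\varepsilon$. The densities $\bar z$, $z$ and $\widehat\xi_\delta$ are within $C\rho$ of $x$. Let $V_x$, $V_z$ and $V_e$ be the variances, under $\mathbb E_\delta$ and in the $L^2$ norm, of $x'$, $z'$ and $z'-x'$. Then $V_z\le2V_x+2V_e$.

**Step 2: Projection.** We have $b=\mathbb E_\delta(I-P_z)(z'-z)$. Lemma 1(a) gives $\|b\|\le C(V_z+\|b\|^2)$. Since $\|b\|\le C\rho$ is small, it follows that $\|b\|\le CV_z$.

Both $G(x,z-x)$ and $G(x,\bar z-x)$ equal $G_0(p,z)$. Also, $b\in N_z$ implies $\int b\,G_0(p,z)=\int bp/z$. Using $\log(1+s)\le s$, we obtain

$$
\Phi(x,z)-\Phi(x,\bar z)=\int x\log\frac{\bar z}z-\int\frac{bp}z\le\int\frac{(x-p)b}z\le C\varepsilon(V_x+V_e).\tag{5}
$$

**Step 3: Averaging.** Let $\Gamma=\mathbb E_\delta\mathrm{KL}(x'\|z')-\mathrm{KL}(x\|\bar z)$, which is nonnegative by joint convexity. Put $u=x'-x$, $v=z'-\bar z$ and $(x_s,z_s)=(x+su,\bar z+sv)$ for $0\le s\le1$. At each outcome value,

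$$
\frac{d^2}{ds^2}\Big(x_s\log\frac{x_s}{z_s}\Big)=\frac{(u-x_sv/z_s)^2}{x_s}\ge\frac1B\Big(u-v+\frac{(z_s-x_s)v}{z_s}\Big)^2.
$$

Where $x=0$, also $x'=0$ almost surely, so such outcome values contribute zero to $\Gamma$ and to the lower bound.

We have $\|z_s-x_s\|\le\rho$ and $z_s\ge1/B$. Applying Lemma 1(a) to two conditionally independent copies of $z'$ gives $\mathbb E_\delta\|v\|_\infty^2\le CV_z$. Now use Taylor's formula at each outcome value, where the linear term has mean zero, and integrate. This yields $\Gamma\ge cV_e-C\rho^2V_z$. For small $\rho$, we conclude that

$$
V_e\le C(\Gamma+\rho^2V_x).\tag{6}
$$

Along the same segment, Eq. 4 bounds the second derivative of $J$ by $C(\rho^3\|u\|^2+\rho\|v-u\|^2)$. Therefore

$$
\Phi(x,\bar z)-\mathbb E_\delta\Phi(x',z')\le-\Gamma+C(\rho^3V_x+\rho V_e).\tag{7}
$$

**Step 4: The horizon-free bound.** The derivative of $\mathrm{KL}(x\|z)$ in $z$, in a direction $w$ with $\int w=0$, is $\int(z-x)w/z$. Together with Eq. 4, this shows that replacing $z$ by $\widehat\xi_\delta$ changes $\Phi$ by at most $C\rho\zeta$.

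Add Eqs. 5 and 7 and insert Eq. 6. The coefficient of $\Gamma$ is at most $-1+C\rho\le0$. With $\Phi_\delta=\Phi(\xi_\delta,\widehat\xi_\delta)$, we get

$$
\Phi_\delta\le\mathbb E_\delta\Phi_{\delta+1}+C(\varepsilon+\rho^3)\big(\mathbb E_\delta\|\xi_{\delta+1}\|^2-\|\xi_\delta\|^2\big)+C\rho\zeta.
$$

The middle terms telescope, and $0\le\|\xi_\delta\|^2\le B$. At the last step, the error is at most $C\varepsilon+\zeta$. Hence, if all errors after step $\delta$ are at most $\rho$, then

$$
\|\widehat\xi_\delta-\xi_\delta\|^2\le C_1(\varepsilon+\rho^3+\tau\rho\zeta),
$$

where $C_1\ge1$ does not depend on $\rho$. Take $\rho=3C_1(\sqrt\varepsilon+\tau\zeta)$. For small $\varepsilon_0$, the right-hand side is at most $\rho^2$. By backward induction, every error is at most $\rho$.

**Step 5: Short horizons.** If $\tau\zeta\ge\sqrt\varepsilon$, the theorem follows from Step 4. Otherwise, $\rho^2\le C\varepsilon$. We use $\log(1+s)\le s-cs^2$ on $(-1,B^2]$ and the bound $|\int bp/z|\le C\|b\|\,\|p-z\|^2$ from Lemma 1(a). They give

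$$
\begin{aligned}
\mathrm{KL}(x\|z)-\mathrm{KL}(x\|\bar z)&\le\int p\log\frac{\bar z}z+C\varepsilon\|b\|\\
&\le C(\rho^2+\varepsilon)\|b\|-c\|b\|^2\le C\varepsilon^2.
\end{aligned}
$$

Let $L$ be the essential supremum of the errors over all steps. Averaging does not increase the divergence, and replacing $z$ by $\widehat\xi_\delta$ adds at most $C(L+\zeta)\zeta$. By Eq. 3, $L^2\le C\tau(\varepsilon^2+L\zeta+\zeta^2)$. Thus $L\le C(\sqrt\tau\,\varepsilon+\tau\zeta)$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Reachable pairs

Let $\mathcal Y$ be finite, and fix a history-wise rule. Let $\mathcal X$ be the set of densities within $\varepsilon$ of $\mathcal Q_0$. We define sets of pairs (truth, fit) by

$$
S_1=\{(x,\Pi_1x):x\in\mathcal X\},\qquad S_{j+1}=\{(x,\Pi_{j+1}z):(x,z)\in\operatorname{conv}S_j,\ x\in\mathcal X\}.
$$

Unfolding the convex combinations behind a pair $(x,z)\in S_j$ gives a finite tree. Let the last $j-1$ covariates reveal its successive branches, and draw the outcome from the density at the leaf. Let all other covariates and earlier outcomes be constant, and let the treatments be independent fair coins with no effect. This process is $\varepsilon$-close, and $(\xi_{\tau-j},\widehat\xi_{\tau-j})=(x,z)$ almost surely. Therefore

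$$
L:=\max_{j\le\tau}\ \sup_{(x,z)\in S_j}\|x-z\|\le\mathcal E_\tau(\varepsilon).
$$

For likelihood training, $\Pi q=q$ gives $S_j\subset S_{j+1}$. All these errors then also occur at $\delta=0$.

**Lemma 2.** *Let $j\le\tau$.*

*(a) Every pair $(x,z)\in\operatorname{conv}S_j$ has $\|x-z\|\le L$.*

*(b) Every point of $\operatorname{conv}\mathcal Q_0$ is the truth of such a pair.*

*(c) If $\operatorname{conv}\mathcal Q_0$ contains the closed ball with center $o$ and radius $R$, then every $z$ with $\|z-o\|<R-L$ is the fit of such a pair.*

*Proof.* Part (a) follows from convexity of the norm. By induction, every $x\in\mathcal X$ is a truth in $S_j$, which gives (b).

For (c), the fits form a convex set. If $z$ were outside it, some unit vector $w$ would satisfy $\langle w,z'\rangle\le\langle w,z\rangle$ for every fit $z'$. But a fit $z'$ paired with the truth $o+Rw$ has $\langle w,z'-o\rangle\ge R-L>\langle w,z-o\rangle$. ∎

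### C.2 Proof of Theorem 2

**A moving score.** In local coordinates, put $q_t=q_{\theta_*+tu}$ for $|t|\le t_0$, with $t_0$ small. Let $s_t=\sum_i\gamma_i(t)\,\partial_i\log q$, evaluated along this curve. We choose $\gamma(0)=u$ and require

$$
\int\dot s_t\,w=0\quad\text{for all }w\in T_{q_t}.
$$

This is a linear differential equation for $\gamma$ whose leading matrix is the Fisher information, so it has a smooth solution. Thus $s_t$ annihilates $N_{q_t}$, and $\dot s_t$ annihilates $T_{q_t}$.

By Assumption 2, $\dot s_0$ is not in the span of $1$ and the scores, so it does not annihilate $N_{q_0}$. For small $t_0$, there are $\nu_t\in N_{q_t}$ with $\int\nu_t\dot s_t=1$ and $\|\nu_t\|\le C_2$. Put $\eta=\varepsilon/(4C_2)$. By Lemma 1(d),

$$
(q_t\pm2\eta\nu_t,\ q_t)\in S_1.\tag{8}
$$

This gives $L\ge c\varepsilon$, which proves the theorem for bounded $\tau$.

We may therefore assume that $\Delta=\max\{\sqrt\varepsilon,\tau^{-1/2}\}$ is small. Note that $r_\tau(\varepsilon)=\varepsilon/\Delta$. Suppose, for a contradiction, that $L\le c_0\varepsilon/\Delta$ for a small $c_0\le1$. Then $L^2\le c_0^2\varepsilon$ and $L\Delta\le c_0\varepsilon$. The constants below do not depend on $c_0$.

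**Steering.** For small $t_0$ and some $R>0$, the hull contains the ball of radius $2R$ around every $q_t$. Let $(z+e,z)\in\operatorname{conv}S_j$, and let $z\ne z^*$ both be within $R/2$ of $q_t$. Put $\lambda=\|z^*-z\|/R$. By Lemma 2(c), some pair has the fit $z+(z^*-z)/\lambda$. Mixing it in with weight $\lambda$ gives

$$
(z^*+e+\varrho,\ z^*)\in\operatorname{conv}S_j\quad\text{with}\quad\|\varrho\|\le CL\|z^*-z\|.\tag{9}
$$

**One step.** On the grid $\Delta\mathbb Z\cap[-t_0,t_0]$, define

$$
W_j(t)=\min_{\sigma=\pm1}\ \sup\Big\{\int e\,s_t:\ (q_t+e,q_t)\in S_j,\ \ \sigma\!\int e\,\dot s_t\ge\eta\Big\}.
$$

By Eq. 8, $0\le W_j\le CL$. We claim that, at interior grid points and for $j<\tau$,

$$
W_{j+1}(t)\ge\tfrac12\big(W_j(t+\Delta)+W_j(t-\Delta)\big)+\eta\Delta-CL\Delta^2.\tag{10}
$$

Take any pairs $(q_{t\pm\Delta}+e_\pm,q_{t\pm\Delta})\in S_j$ with $\mp\int e_\pm\dot s_{t\pm\Delta}\ge\eta$. Let $(\bar z+\bar e,\bar z)$ be their average, so that $\|\bar z-q_t\|\le C\Delta^2$. Since $s_t=s_{t\pm\Delta}\mp\Delta\dot s_{t\pm\Delta}+O(\Delta^2)$,

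$$
\int\bar e\,s_t\ge\frac12\sum_\pm\int e_\pm s_{t\pm\Delta}+\eta\Delta-CL\Delta^2.\tag{11}
$$

Both truths lie in $\mathcal X$. Lemma 1(a) and the smoothness of $P_q$ therefore give

$$
\|(I-P_{q_t})\bar e\|\le C(\varepsilon+L^2+L\Delta)\le C\varepsilon.
$$

For either sign $\sigma$, put $b=2\sigma\eta\nu_t-(I-P_{q_t})\bar e$. Then $b\in N_{q_t}$ and $\|b\|\le C\varepsilon\le C\Delta^2$. Apply Eq. 9 with $z^*=q_t+b$. The resulting truth is $q_t+e$, where

$$
e=P_{q_t}\bar e+2\sigma\eta\nu_t+\varrho,\qquad\|\varrho\|\le CL\Delta^2\le Cc_0\varepsilon.
$$

The curve lies in the interior of $\Theta_0$, so $q_t+P_{q_t}\bar e$ is within $CL^2$ of $\mathcal Q_0$. For small $c_0$, the truth is thus within $CL^2+\varepsilon/2+Cc_0\varepsilon\le\varepsilon$ of $\mathcal Q_0$. By Lemma 1(d), $(q_t+e,q_t)\in S_{j+1}$.

Moreover, $\sigma\int e\,\dot s_t\ge2\eta-C\|\varrho\|\ge\eta$ and $\int e\,s_t\ge\int\bar e\,s_t-CL\Delta^2$. Taking suprema in Eq. 11 proves Eq. 10.

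**Accumulation.** Put $U_j=\min_t\{W_j(t)+KLt^2\}$. Choose the constant $K$ so large that the minimum is never at an endpoint of the grid. Then $0\le U_j\le CL$. Applying Eq. 10 at the minimizer for $U_{j+1}$ gives

$$
U_{j+1}\ge U_j+\eta\Delta-(C+K)L\Delta^2\ge U_j+\eta\Delta/2
$$

for small $c_0$. Hence $CL\ge(\tau-1)\eta\Delta/2\ge\eta/(4\Delta)$. This contradicts $L\le c_0\varepsilon/\Delta$ when $c_0$ is small enough. ∎

### C.3 Proof of Theorem 3

The set $\mathbb A$ is a Euclidean plane, and $|f-1|\le\sqrt2\,\|f-1\|$ pointwise. So $\mathcal Q$ consists of two circles of positive densities and satisfies Assumption 1. We place the origin at $1$ and multiply all lengths, including $\varepsilon$, by $12$. The radii become $1$ and $3$. Let $\varepsilon\le1/16$ in these units.

A truth of norm $1+\varepsilon$ shows that $L\ge\varepsilon$, which settles $\tau<16$. For $\tau\ge16$, put $\Delta_*=\max\{\sqrt\varepsilon,\tau^{-1/2}\}\le1/4$. Choose an integer $K$ with $\Delta=2\pi/K\in[\Delta_*,2\Delta_*]$. Suppose, for a contradiction, that $L\le c_0\varepsilon/\Delta$ with $c_0=1/256$. Then

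$$
L^2\le c_0^2\varepsilon,\qquad L\le c_0\Delta,\qquad L\Delta\le c_0\varepsilon.
$$

Put $\eta=\varepsilon/2$. For $k$ modulo $K$, let $\mathbf n_k=(\cos k\Delta,\sin k\Delta)$ and $\mathbf t_k=(-\sin k\Delta,\cos k\Delta)$.

**Indistinguishable truths.** Define

$$
D_j=\big\{(x,d):\ (x+d,z)\text{ and }(x-d,z)\text{ lie in }\operatorname{conv}S_j\text{ for a common }z\big\}.
$$

This set is convex and symmetric in $d$. By Lemma 2, its members have $\|d\|\le L$, and it contains $(x,0)$ whenever $\|x\|\le3$. Mixing with the point $(x+(x'-x)/\lambda,\,0)$ shows that

$$
(x,d)\in D_j,\quad\|x\|\le2,\quad\|x'-x\|\le\lambda\le1\quad\Longrightarrow\quad(x',(1-\lambda)d)\in D_j.\tag{12}
$$

Suppose that $j<\tau$ and that $(\mathbf n_k,W_k\mathbf t_k)\in D_j$ with $W_k\ge0$ for every $k$. For $j=1$, we can take $W_k=0$. We construct such numbers for $j+1$ whose average is larger by at least $\eta\Delta/16$.

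**Step 1: The rule creates a transverse ambiguity.** Fix $k$ and drop it from the notation. By Eq. 12, $((1\pm\eta)\mathbf n,W'\mathbf t)\in D_j$ with $W'=(1-\eta)W$. The four points $(1\pm\eta)\mathbf n+\sigma W'\mathbf t$, for $\sigma=\pm1$, are within $\eta+L^2/2\le\varepsilon$ of the inner circle. Applying $\Pi_{j+1}$ gives $z_+,z_-\in\mathcal Q$ with

$$
\big((1\pm\eta)\mathbf n+\sigma W'\mathbf t,\ z_\pm\big)\in S_{j+1}\quad\text{for both }\sigma.\tag{13}
$$

Each $z_\pm$ is within $L$ of $(1\pm\eta)\mathbf n$, so it lies on the inner circle. It has $|\langle z_\pm,\mathbf t\rangle|\le L$ and $1-L^2\le\langle z_\pm,\mathbf n\rangle\le1$. For $g=(z_+-z_-)/2$ and $\lambda=\|g\|$, it follows that

$$
|\langle g,\mathbf n\rangle|\le L^2,\qquad|\langle g,\mathbf t\rangle|\le L,\qquad\lambda\le2L.
$$

If $\lambda>0$, Lemma 2(c) provides pairs in $\operatorname{conv}S_{j+1}$ with fits $\mathbf n\mp(1-\lambda)g/\lambda$. Mix them into Eq. 13 with weight $\lambda$. If $\lambda=0$, no mixing is needed. In both cases, all four fits now coincide, because $z_+-g=z_-+g$. The four truths are

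$$
\mathbf n\pm(1-\lambda)(\eta\mathbf n-g)+\sigma W''\mathbf t+\lambda\varrho_\pm,\qquad W''=(1-\lambda)W',\quad\|\varrho_\pm\|\le L.
$$

Pair the truth $(+,\sigma)$ with the truth $(-,-\sigma)$. This gives $(\widetilde{\mathbf n},v+\sigma W''\mathbf t)\in D_{j+1}$ for both $\sigma$, where

$$
\|\widetilde{\mathbf n}-\mathbf n\|\le2L^2\le\eta,\qquad\|v-(1-\lambda)(\eta\mathbf n-g)\|\le2L^2.
$$

In particular, $\eta/2\le\langle v,\mathbf n\rangle\le2\eta$ and $|\langle v,\mathbf t\rangle|\le2L$. The slope $m=\langle v,\mathbf t\rangle/\langle v,\mathbf n\rangle$ therefore satisfies $|m|\Delta\le8c_0$. By symmetry and convexity,

$$
\big(\widetilde{\mathbf n},\ W''\mathbf t+s(\mathbf n+m\mathbf t)\big)\in D_{j+1}\quad\text{for all }|s|\le\eta/2.\tag{14}
$$

Finally, $\lambda\le\eta+2(\|v\|+2L^2)\le6\eta(1+|m|)$. Since $W\le L$ and $1+|m|\le2(1+m^2)$,

$$
W''\ge W-L(\eta+\lambda)\ge W-14L\eta(1+m^2).\tag{15}
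$$

**Step 2: Rotation gains for every slope.** Write $\mathsf c=\cos\Delta$ and $\mathsf s=\sin\Delta$. For $\sigma=\pm1$, let $d_{k,\sigma}$ be the second coordinate in Eq. 14 at

$$
s=-\sigma\,\frac{\eta/8+W_k''\,\mathsf s}{\mathsf c+\sigma m_k\mathsf s}.
$$

The numerator is at most $\eta/4$ and the denominator is at least $1/2$, so this value of $s$ is allowed. We have $\langle\mathbf t_k,\mathbf n_{k+\sigma}\rangle=\sigma\mathsf s=-\langle\mathbf n_k,\mathbf t_{k+\sigma}\rangle$. Hence

$$
\langle d_{k,\sigma},\mathbf n_{k+\sigma}\rangle=-\frac{\sigma\eta}8,\qquad
\langle d_{k,\sigma},\mathbf t_{k+\sigma}\rangle=W_k''\mathsf c+\Big(\frac\eta8+W_k''\mathsf s\Big)\frac{\mathsf s-\sigma m_k\mathsf c}{\mathsf c+\sigma m_k\mathsf s}.
$$

The average of the last fraction over $\sigma$ is

$$
\frac{\mathsf s\mathsf c\,(1+m_k^2)}{\mathsf c^2-m_k^2\mathsf s^2}\ge(1+m_k^2)\tan\Delta.
$$

Since $\mathsf c+\mathsf s\tan\Delta\ge1$, we obtain

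$$
\frac12\sum_\sigma\langle d_{k,\sigma},\mathbf t_{k+\sigma}\rangle\ge W_k''+\frac{\eta\Delta}8(1+m_k^2).\tag{16}
$$

**Step 3: Recombination.** For each $l$, average the members $(\widetilde{\mathbf n}_{l-1},d_{l-1,+1})$ and $(\widetilde{\mathbf n}_{l+1},d_{l+1,-1})$ of $D_{j+1}$. The components along $\mathbf n_l$ of their second coordinates cancel. So the average has second coordinate $\widetilde W_l\mathbf t_l$, with $|\widetilde W_l|\le L$. Its first coordinate is within $1-\cos\Delta+\eta\le\Delta^2$ of $\mathbf n_l$. By Eq. 12, we may take

$$
W_l^{\mathrm{new}}=(1-\Delta^2)|\widetilde W_l|\ge\widetilde W_l-L\Delta^2.
$$

Sum over $l$ and use Eqs. 15 and 16:

$$
\begin{aligned}
\frac1K\sum_l\big(W_l^{\mathrm{new}}-W_l\big)&\ge\frac1K\sum_k\eta(1+m_k^2)\Big(\frac\Delta8-14L\Big)-L\Delta^2\\
&\ge\eta\Delta\Big(\frac18-16c_0\Big)=\frac{\eta\Delta}{16}.
\end{aligned}
$$

After $\tau-1$ steps, $L\ge(\tau-1)\varepsilon\Delta/32\ge\varepsilon/(64\Delta)$, which is a contradiction. Thus $L>c_0\varepsilon/\Delta\ge c_0\,r_\tau(\varepsilon)/2$. Undoing the rescaling changes only the constants. ∎

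## Appendix D. Flat backbones and OrthoGen

**Proof of Proposition 1.** The projection $\Pi f$ depends on $f$ only through $\int\phi f$. For $f\in U$, the likelihood equations give $\int\phi\,\Pi f=\int\phi f$. If $\widehat\xi_{\delta+1}=\Pi\xi_{\delta+1}$, then $\mathbb E_\delta\widehat\xi_{\delta+1}$ and $\xi_\delta$ have the same $\phi$-mean, so $\widehat\xi_\delta=\Pi\xi_\delta$. Backward induction and Lemma 1(b) finish the proof. ∎

**Proof of Corollary 1.** (a) We just showed that $\int\phi\,(\widehat\xi_\delta-\xi_\delta)=0$. Hence $\int(\widehat\xi_\delta-\xi_\delta)\log g=\int(\widehat\xi_\delta-\xi_\delta)\log h$. The sum in Eq. 2 therefore does not depend on $g$.

(b) Take a process from the proof of Theorem 2 in which $H_0$ is constant and $e=\widehat\xi_0-\xi_0$ has $\|e\|\ge c\,r_\tau(\varepsilon)$. Here $\pi_0=1/2$. Put $\widehat\pi_0=1/(2(1-\kappa))$, so that $|\widehat\pi_0-\pi_0|\le\kappa$, and use the true later propensities. Eq. 2 becomes $\int(\xi_0+\kappa e)\log g$.

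Let $F(s)=\Pi(\xi_0+se)$ for $0\le s\le1$. Then $g^\star=F(0)$, $\widehat g=F(\kappa)$ and $F(1)=\widehat\xi_0$. Theorem 1 and Lemma 1(c) give $\|F''\|\le C\|e\|^2\le C\varepsilon$. Consequently,

$$
\widehat g-g^\star=\kappa\big(F(1)-F(0)\big)+O(\kappa\varepsilon)=\kappa e+O(\kappa\varepsilon).
$$

For $\tau\ge\tau_0$ and $\varepsilon\le\varepsilon_0$, the last term has norm at most $\kappa\|e\|/2$. ∎
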